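\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Unitary Ideals with Diagonal in $L_1$]{Unitary Ideals with Diagonal in $L_1$ Embed into Trace Classes of Proportional Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E$ be an $n$-dimensional symmetric space that embeds into $L_1$ with distortion $D$. We prove that the $n\times n$ matrices, equipped with the $E$-norm of their singular values, embed with distortion $CD$ into the trace class $S_1^m$, where $m\le Cn$ and $C$ is an absolute constant. The same random construction yields a noncommutative Johnson--Schechtman theorem: for $1\le p<q<2$, the Schatten class $S_q^n$ embeds with distortion $1+\varepsilon$ into $S_p^m$, where $m\le C(p,q,\varepsilon)n$. We also show that, up to an absolute factor in the distortion, a finite dimensional unitary ideal embeds into the trace class if and only if its diagonal does.
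\end{abstract}

\maketitle

\section{Introduction and Main Results}

Much of what is known about symmetric subspaces of $L_1$ rests on one average over permutations. S.~Kwapie\'n and C.~Sch\"utt \cite[Theorem 1.2]{KS1} proved that
\begin{equation}\label{eq:KS}
\frac1{n!}\sum_{\pi\in\mathfrak S_n}\Big(\sum_{i=1}^n|c_{i\pi(i)}|^2\Big)^{1/2}
\simeq \frac1n\sum_{k=1}^n c(k)+\Big(\frac1n\sum_{k=n+1}^{n^2}c(k)^2\Big)^{1/2},
\end{equation}
where $c(k)$ is the $k$-th largest of the numbers $|c_{ij}|$. It leads to their description of the finite dimensional symmetric subspaces of $L_1$ as averages of $2$-concave Orlicz spaces \cite{KS1,KS2}. R.~Lechner, M.~Passenbrunner and J.~Prochno \cite{LPP1} found that \eqref{eq:KS} only requires uniform marginals and a bound on pair correlations. The symmetric group can therefore be replaced by a set of polynomial size, and in \cite{LPP2} they used this to embed certain Orlicz spaces $\ell_M^n$ into $\ell_1^{cn^3}$. The underlying question is how large the target of an embedding has to be. W.~B.~Johnson and G.~Schechtman \cite{JS} showed that proportional dimension suffices for $\ell_q^n$, $1<q<2$, and V.~Reis and T.~Rothvoss \cite{RR} recently showed this for all subspaces of $L_1$.

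We study the same question for spaces of matrices. Let $E=(\R^n,\|\cdot\|_E)$ be \emph{symmetric}, that is, let its norm be invariant under permutations and changes of signs. The \emph{unitary ideal} $S_E$ consists of the $n\times n$ matrices with the norm
\[
\|x\|_E=\|(s_1(x),\dots,s_n(x))\|_E,
\]
where $s_1(x)\ge\dots\ge s_n(x)$ are the singular values. We call $E$ its \emph{diagonal}. For $E=\ell_p^n$ one obtains the Schatten class $S_p^n$. Matrices may be real or complex. A space \emph{$D$-embeds} into another one if there is a linear map $T$ with $\|x\|\le\|Tx\|\le D\|x\|$.

The Hilbert space $S_2^n$ embeds into $S_1^{Cn}$ by the work of Figiel, Lindenstrauss and Milman \cite{FLM}. For $1<q<2$, Junge \cite{J1} embedded $S_q$ isometrically into the predual of a von Neumann algebra. Junge, Sukochev and Zanin \cite{JSZ} obtained isomorphic embeddings into such preduals for ideals whose diagonal embeds into $L_1$. These constructions use independent copies of the underlying algebra and do not keep the target small. We are not aware of an earlier polynomial bound for the size of the target matrices, even for $S_q^n$ with $1<q<2$. Nor do we know of a general reduction of dimension for subspaces of $S_1$ that could supply one (cf.\ \cite{NPS}). Our main theorem gives a linear bound.

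\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. If an $n$-dimensional symmetric space $E$ $D$-embeds into $L_1$, then $S_E$ $CD$-embeds into $S_1^m$ for some $m\le Cn$.
\end{thm}

Counting dimensions shows that $m\ge n$, so the order of $m$ is optimal for every $E$. Here are two classical families to which the theorem applies.

\begin{example}
Let $M$ be an Orlicz function for which $M(\sqrt t)$ is concave. The spaces $\ell_M^n$ embed uniformly into $L_1$ \cite{BDC}. Hence the corresponding Orlicz ideals embed into $S_1^m$, $m\le Cn$, with distortion independent of $n$.
\end{example}

\begin{example}
Let $1\le r\le q<2$. The Lorentz spaces $\ell_{q,r}^n$ embed uniformly into $L_1$ \cite{S}. Hence the same conclusion holds for the matrix norms
\[
\Big(\sum_{i=1}^n i^{r/q-1}s_i(x)^r\Big)^{1/r}.
\]
\end{example}

For Schatten classes the embedding can be made almost isometric. This is the matrix counterpart of the theorem of Johnson and Schechtman.

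\begin{thm}\label{thm:schatten}
Let $1\le p<q<2$ and $\varepsilon>0$. For every $n$, the space $S_q^n$ $(1+\varepsilon)$-embeds into $S_p^m$ for some $m\le C(p,q,\varepsilon)\,n$.
\end{thm}

Gao and Huang \cite[Section 5]{GH} have shown that an ideal may embed into a noncommutative $L_1$-space although its diagonal does not embed into $L_1$. The next result gives a condition on the diagonal that is necessary and sufficient for embedding a finite dimensional ideal into the trace class. Necessity is clear, because $S_E$ contains $E$.

\begin{thm}\label{thm:diagonal}
There is an absolute constant $C$ with the following property. If an $n$-dimensional symmetric space $E$ $D$-embeds into $S_1^d$ by a real linear map, then $S_E$ $CD$-embeds into $S_1^m$ for some $m\le Cnd$.
\end{thm}

All three embeddings have the form
\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_j T_j(U_j\,x\,V_j^*),
\end{equation}
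with independent Gaussian matrices $U_j,V_j$ and fixed linear maps $T_j$. The expected norm of $\Phi(x)$ depends only on the singular values of $x$. For Theorem~\ref{thm:main} we compute it by applying the second moment argument of \cite{LPP1} to eigenvalues instead of order statistics. The main difficulty is to find a single realization that works for all singular vectors. This is done with a concentration inequality that is uniform over the unitary group (Lemma~\ref{lem:uniform}). It builds on the Gaussian rotation argument of Maurey and Pisier \cite{P2} and on Schechtman's chaining proof of Dvoretzky's theorem \cite{Sch}.

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:mean} we construct the map for Theorem~\ref{thm:main} and compute its expected norm. Section~\ref{sec:uniform} contains the uniform estimate and completes the proof. Theorems~\ref{thm:schatten} and~\ref{thm:diagonal} are derived from that estimate in Sections~\ref{sec:schatten} and~\ref{sec:diagonal}.

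\section{Notation and Preliminaries}\label{sec:prelim}

Matrices have entries in $\K=\R$ or $\K=\mathbb C$. In the real case, unitary means orthogonal. We write $\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|_\infty$ for the operator norm, and we identify $x\in\R^n$ with a diagonal matrix. The coordinate projection onto a set $A$ is $P_A$. The symbols $\lesssim$ and $\simeq$ hide absolute constants unless stated otherwise.

Let $\mathcal D$ be the set of those $k\in\{1,2,4,\dots\}$ with $k\le n$. For $K\ge1$ and every symmetric norm,
\begin{equation}\label{eq:elementary}
\sum_{k\in\mathcal D,\,k\le K}k\,s_k(x)\le2\sum_{i\le K}s_i(x),
\qquad
\|(1,\dots,1)\|_E\,\|x\|_1\le n\|x\|_E .
\end{equation}
The second inequality follows by averaging over permutations.

A \emph{Gaussian} vector or matrix has independent standard Gaussian entries in $\K$, each of second moment one. We use the following standard facts (see, e.g., \cite{P2}). A $1$-Lipschitz function $F$ of a Gaussian vector has variance at most one and satisfies
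\begin{equation}\label{eq:concentration}
\Pro(F>\E F+u)\le e^{-u^2/2},\qquad u\ge0 .
\end{equation}
An $m\times n$ Gaussian matrix $G$ satisfies $\E\|G\|_\infty^2\lesssim m+n$. The first and second moments of a seminorm of a Gaussian vector are equivalent. In a normed space of real dimension $d$, the unit ball and the unit sphere have $\varepsilon$-nets with at most $(1+2/\varepsilon)^d$ points. We denote the subgaussian norm of a random variable by $\|\cdot\|_{\psi_2}$.

For a finite family $c=(c_l)$ of real numbers and $\lambda>0$, put
\[
\theta(c,\lambda)=\sum_l\min\{1,c_l^2/\lambda^2\}.
\]
We shall often use that $\int_0^\infty\min\{1,t^2/\lambda^2\}\dif\lambda=2|t|$.

\begin{lemma}\label{lem:integral}
Both sides of \eqref{eq:KS} are equivalent to $\int_0^\infty\min\{1,\theta(c,\lambda)/n\}\dif\lambda$, where $c$ is the family of all entries.
\end{lemma}
\begin{proof}
Write the right hand side of \eqref{eq:KS} as $u+v$. Separating the $n$ largest entries from the others shows that the integral is at most $2u+2v$. Keeping only these entries shows that it is at least $2u$. The integrand equals $1$ for $\lambda\le c(n)$ and is at least $\min\{1,v^2/\lambda^2\}$ for $\lambda>c(n)$. So the integral is also at least $2v$.
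\end{proof}

\begin{lemma}\label{lem:multiplier}
If $y$ is an $m\times r$ matrix and $H$ is an $r\times m$ Gaussian matrix, then $\E\|yH\|_1\simeq\sqrt m\,\|y\|_1$.
\end{lemma}
\begin{proof}
The law of $yH$ depends only on $yy^*$, so we may assume that $r=m$ and that $y$ is diagonal and non-negative. The upper bound is the triangle inequality over the rows. Polar decomposition gives $\|yH\|_1\ge\tr(y(HH^*)^{1/2})$, and by invariance $\E(HH^*)^{1/2}=m^{-1}\E\|H\|_1\cdot I$. Since $\E\|H\|_2^2=m^2$ and $\E\|H\|_4^4\le3m^3$, H\"older's inequality yields $\E\|H\|_1\ge m^{3/2}/\sqrt3$.
\end{proof}

\section{The expected value}\label{sec:mean}

An average of Orlicz norms could be embedded block diagonally, with one block for each norm. However, the number of blocks would not be bounded. We shall instead let the different norms share their rows for as long as their largest weights agree. The resulting family of sets of rows is \emph{nested}: any two of its members are disjoint, or one contains the other.

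\subsection{The key ingredient}

The following is a version of \eqref{eq:KS} for sums of random operators of rank one.

\begin{proposition}\label{prop:nested}
Let $(A_l)$ be a finite nested family of non-empty subsets of $\{1,\dots,m\}$, repetitions allowed. Let $g_l,h_l$ be independent Gaussian vectors in $\K^m$ and $u_l=|A_l|^{-1/2}P_{A_l}g_l$. Then, for all real $c_l$,
\[
\E\Big\|\sum_lc_lu_lh_l^*\Big\|_1\simeq\sqrt m\sum_{\omega=1}^m\int_0^\infty
\min\Big\{1,\sum_{l:\,\omega\in A_l}\frac{\min\{1,c_l^2/\lambda^2\}}{|A_l|}\Big\}\dif\lambda .
\]
\end{proposition}
\begin{proof}
Let $Q=\sum_lc_l^2u_lu_l^*$. By Lemma~\ref{lem:multiplier}, the left hand side is equivalent to
\[
\sqrt m\,\E\tr Q^{1/2}=\frac{\sqrt m}2\int_0^\infty\E\tr\min\{1,Q/\lambda^2\}\dif\lambda .
\]
We compare the integrands, and by scaling we may take $\lambda=1$. Put
\[
b_l=\min\{1,c_l^2\},\qquad \theta_\omega=\sum_{l:\,\omega\in A_l}\frac{b_l}{|A_l|},\qquad
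\tau=\sum_{\omega=1}^m\min\{1,\theta_\omega\}.
\]
We claim that $\tau/4\le\E\tr\min\{1,Q\}\le2\tau$.

For the lower bound, let $R$ be diagonal with entries $\max\{1,\theta_\omega\}^{-1/2}$, and let $Q_1=R(\sum_lb_lu_lu_l^*)R$. The ordered eigenvalues of $Q_1$ do not exceed those of $Q$. The matrix $\E Q_1$ is diagonal with entries $\min\{1,\theta_\omega\}$. Moreover, $\E|Ru_l|^4\le3(\E|Ru_l|^2)^2\le3\E|Ru_l|^2$. By independence,
\[
\E\tr Q_1^2\le\tr(\E Q_1)^2+\sum_lb_l^2\,\E|Ru_l|^4\le4\tau .
\]
The lower bound now follows from $\min\{1,t\}\ge t/2-t^2/16$.

For the upper bound we use Rotfel'd's inequality \cite[Theorem IV.2.14]{B}: if $f$ is concave and increasing with $f(0)=0$, then $\tr f$ is subadditive on positive matrices. Let $S=\{\omega:\theta_\omega\ge1\}$. The terms of $Q$ with $A_l\subset S$ add up to a matrix of rank at most $|S|\le\tau$. As $\E\min\{1,c_l^2|u_l|^2\}\le b_l$, we obtain
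\[
\E\tr\min\{1,Q\}\le\tau+\sum_{l:\,A_l\not\subset S}b_l
=\tau+\sum_{\omega=1}^m\ \sum_{l:\,\omega\in A_l\not\subset S}\frac{b_l}{|A_l|}.
\]
The sets in a non-empty inner sum form a chain. The smallest of them contains a point $\omega'\notin S$, and then all of them do. Hence the inner sum is at most $\min\{\theta_\omega,\theta_{\omega'}\}\le\min\{\theta_\omega,1\}$.
\end{proof}

\subsection{Reduction to nested families}

Let $E$ be as in Theorem~\ref{thm:main}, and let $f_1,\dots,f_n\in L_1(\Omega,\mu)$ be the images of the unit vectors. Define the symmetric norm
\[
\|x\|_0=\int_\Omega\frac1{n!}\sum_{\pi\in\mathfrak S_n}\Big(\sum_{i=1}^n|x_if_{\pi(i)}|^2\Big)^{1/2}\dif\mu .
\]
By symmetry and Khintchine's inequality, the ratio $\|x\|_0/\|x\|_E$ varies by a factor of at most $\sqrt2D$. It therefore suffices to embed the ideal with diagonal $(\R^n,\|\cdot\|_0)$ with absolutely bounded distortion. We rescale so that $\|(1,\dots,1)\|_0=1$. Then \eqref{eq:elementary} gives
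\begin{equation}\label{eq:l1}
\|x\|_1\le n\|x\|_0 .
\end{equation}

Put $\beta=2^{10}$ and $n_t=n\beta^{-t}$ for the integers $0\le t\le\log_\beta n$. For a non-negative sequence $\alpha=(\alpha_t)$, define
\[
N_\alpha(x)=\int_0^\infty\min\Big\{1,\sum_t\frac{\theta(\alpha_tx,\lambda)}{n_t}\Big\}\dif\lambda,
\qquad
\rho_t(x)=\int_0^\infty\min\Big\{1,\frac{\theta(x,\lambda)}{n_t}\Big\}\dif\lambda .
\]
As a function of $\alpha$, the expression $N_\alpha$ is increasing and positively homogeneous. It satisfies $N_{\max\{\alpha,\alpha'\}}\le N_\alpha+N_{\alpha'}$ and $\max_t\alpha_t\rho_t\le N_\alpha\le\sum_t\alpha_t\rho_t$. We also have $\rho_t(x)\le2\|x\|_1/n_t$ and
\begin{equation}\label{eq:rho}
\sum_{k\in\mathcal D}\min\Big\{\frac k{n_t},\sqrt{\frac k{n_t}}\Big\}\,s_k(x)\lesssim(t+1)\rho_t(x).
\end{equation}
Indeed, keeping only the $\lfloor n_t\rfloor$ largest coordinates gives $\rho_t(x)\ge\frac2{n_t}\sum_{i\le n_t}s_i(x)$, which by \eqref{eq:elementary} controls the terms with $k\le n_t$. There are at most $10t$ other terms. For each of them, $\theta(x,\lambda)\ge k\min\{1,s_k(x)^2/\lambda^2\}$ gives $\rho_t(x)\ge2\sqrt{k/n_t}\,s_k(x)$.

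\begin{lemma}\label{lem:tree}
There is an absolute constant $C_0\ge1$ such that the following holds for every $m\ge C_0n$. There is a nested family of sets $A\subset\{1,\dots,m\}$, repetitions allowed, each with a weight $\alpha_A>0$ and a generation $t(A)$. At most $8^t$ sets have generation $t$. Writing $n_A=n_{t(A)}$, we have for all $x\in\R^n$:
\begin{enumerate}[(a)]
\item $|A|^2\ge m\,n_A$;
\item $\sum_A\alpha_A^2|A|/n_A\lesssim m/n$;
\item $\alpha_A\,\rho_{t(A)}(x)\lesssim2^{t(A)}\|x\|_0$;
\item $\displaystyle\frac1m\sum_{\omega=1}^m\int_0^\infty\min\Big\{1,\sum_{A\ni\omega}\frac{\theta(\alpha_Ax,\lambda)}{n_A}\Big\}\dif\lambda\simeq\|x\|_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_t(\omega)$ be the $\beta^t$-th largest of the numbers $|f_j(\omega)|$, and let $f=(\sum_j|f_j|^2)^{1/2}$. Then $\int f\dif\mu=1$. A non-negative decreasing sequence satisfies $\sum_{j\le n}z_j\simeq\sum_t\beta^tz_{\beta^t}$. Together with Lemma~\ref{lem:integral}, this gives
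\begin{equation}\label{eq:average}
\|x\|_0\simeq\int N_{a(\omega)}(x)\dif\mu(\omega),\qquad\sum_t\beta^ta_t^2\lesssim f^2 .
\end{equation}

We first change the density. Let $\bar a_t=\int a_t\dif\mu$ and $w=f+\sum_t2^{-t}a_t/\bar a_t$, omitting the terms with $\bar a_t=0$. Then $\bar w=\int w\dif\mu\in[1,3]$. Replace $\mu$ by $w\mu/\bar w$ and $f_j$ by $\bar wf_j/w$. This changes neither $\|\cdot\|_0$ nor $\bar a_t$. Now $\mu$ is a probability measure, $a_t\le f\le3$, and $a_t\le3\cdot2^t\bar a_t$.

Next we round the weights. Let $\alpha_t(\omega)$ be the smallest integer power of $\beta$ that is at least $\max\{a_t(\omega)/3,\beta^{-2t}\}$. Since $\sum_t\beta^{-2t}\rho_t(x)\le4\|x\|_1/n$, it follows from \eqref{eq:l1} and \eqref{eq:average} that
\begin{equation}\label{eq:rounded}
\int N_{\alpha(\omega)}(x)\dif\mu(\omega)\simeq\|x\|_0,\qquad\sum_t\beta^t\alpha_t^2\lesssim1 .
\end{equation}
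Furthermore $\sup_\omega\alpha_t\lesssim2^t\int\alpha_t\dif\mu$, and hence
\begin{equation}\label{eq:sup}
\rho_t(x)\sup_\omega\alpha_t(\omega)\lesssim2^t\|x\|_0 .
\end{equation}
We have $\alpha_t=\beta^{-e_t}$ with integers $0=e_0\le e_1\le\dots$ and $e_t\le2t$. So the partition $\mathcal P_t$ of $\Omega$ by the values of $(\alpha_0,\dots,\alpha_t)$ has at most $\binom{3t}t\le8^t$ cells.

Call a cell of $\mathcal P_t$ \emph{large} if its measure is at least $\eta\,32^{-t}$. Let $\alpha_t'$ be equal to $\alpha_t$ on the large cells of $\mathcal P_t$ and zero elsewhere. By \eqref{eq:sup},
\[
0\le\int\big(N_\alpha(x)-N_{\alpha'}(x)\big)\dif\mu\lesssim\sum_t8^t\,\eta\,32^{-t}\,2^t\|x\|_0\le2\eta\|x\|_0 .
\]
We fix an absolute constant $\eta\in(0,1)$ so small that $\int N_{\alpha'}(x)\dif\mu\simeq\|x\|_0$, and we put $C_0=4/\eta^2$.

Finally we discretize the measure. Only the distribution of $\alpha$ matters now, and the partitions refine each other. So we may assume that $\Omega=(0,1]$ with Lebesgue measure and that all cells are half-open intervals. To a large cell $I\in\mathcal P_t$ we assign the set $A=\{\omega\in\{1,\dots,m\}:\omega/m\in I\}$, the generation $t$, and the value $\alpha_A$ of $\alpha_t$ on $I$. As
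\[
m\mu(I)\ge m\eta\,32^{-t}\ge2\sqrt{m\,n_t}\ge2,
\]
we have $\frac12m\mu(I)\le|A|\le2m\mu(I)$. This proves (a), while (b) and (c) follow from \eqref{eq:rounded} and \eqref{eq:sup}. For (d), write $N_{\alpha'}(x)$ as the sum of the increments obtained by inserting $\alpha_0',\alpha_1',\dots$ one after another. The $t$-th increment is non-negative, constant on the cells of $\mathcal P_t$, and zero outside the large ones. Its integral is therefore within a factor $2$ of its average over the points $\omega/m$.
\end{proof}

\subsection{Conclusion}

For every $A$ in the family of Lemma~\ref{lem:tree}, put $J_A=\lceil|A|/n_A\rceil$. By (a),
\begin{equation}\label{eq:JA}
|A|/n_A\le J_A\le2|A|/n_A,\qquad J_A|A|\ge m .
\end{equation}
With independent $m\times n$ Gaussian matrices $U_{A,j}$ and $V_{A,j}$, define
\begin{equation}\label{eq:mainmap}
\Phi(x)=m^{-3/2}\sum_A\frac{\alpha_A}{\sqrt{|A|}}\sum_{j=1}^{J_A}P_A\,U_{A,j}\,x\,V_{A,j}^* .
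\end{equation}
The law of $\Phi(x)$ depends only on the singular values of $x$. For diagonal $x$ we apply Proposition~\ref{prop:nested} with the indices $l=(A,j,i)$ and the coefficients $\alpha_Ax_i$. Using \eqref{eq:JA} and (d), we find that all $n\times n$ matrices $x$ satisfy
\begin{equation}\label{eq:mean}
\E\|\Phi(x)\|_1\simeq\|x\|_0 .
\end{equation}

\section{The uniform estimate}\label{sec:uniform}

A net of the unit ball of $S_E$ has about $e^{cn^2}$ points. For $x$ of rank one, however, $\|\Phi(x)\|_1$ may deviate from its mean with probability $e^{-cm}$. A direct union bound is thus not available, and we treat the singular vectors in dyadic groups.

\subsection{Concentration over the unitary group}

\begin{lemma}\label{lem:uniform}
Let $(I_t)_{t\ge0}$ be a finite partition of $\{1,\dots,n\}$ with $|I_t|\le2^{t+1}$, and let $P_t=P_{I_t}$. Let $F$ be a real function on the $M\times n$ matrices such that
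\[
|F(Y)-F(Y')|\le\sum_t\ell_t\,\|(Y-Y')P_t\|_2,
\]
and put $\Lambda=\sum_t2^{t/2}\ell_t$. If $\Gamma$ is an $M\times n$ Gaussian matrix and $u\ge0$, then
\[
\Pro\Big(\sup_O|F(\Gamma O)-\E F(\Gamma)|>(C\sqrt n+u)\Lambda\Big)\le e^{-u^2/2}.
\]
The supremum is taken over all $n\times n$ unitaries, and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
By convolution we may assume that $F$ is smooth.

\emph{Step 1.} Let $Y,Z$ be independent Gaussian matrices and $\Theta=\sum_t\vartheta_tP_t$, where $0\le\vartheta_t\le\pi/2$. Then
\begin{equation}\label{eq:rotation}
\|F(Y\cos\Theta+Z\sin\Theta)-F(Y)\|_{\psi_2}\lesssim\sum_t\vartheta_t\ell_t .
\end{equation}
To see this, put $Y_r=Y\cos r\Theta+Z\sin r\Theta$ and $Z_r=-Y\sin r\Theta+Z\cos r\Theta$. For each $r$ these are independent Gaussian matrices. The difference in \eqref{eq:rotation} equals $\int_0^1\operatorname{Re}\langle\nabla F(Y_r),Z_r\Theta\rangle\dif r$. Given $Y_r$, the integrand is a centered normal variable of variance at most $\sum_t\vartheta_t^2\ell_t^2$. The triangle inequality gives \eqref{eq:rotation}.

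\emph{Step 2.} Let $W=\sum_tw_tP_t$ with $w_t\ge0$. We claim that if $O,O'$ are unitaries for which $R=W(I-O^*O')W$ is a contraction, then
\begin{equation}\label{eq:increment}
\|F(\Gamma O)-F(\Gamma O')\|_{\psi_2}\lesssim\sum_t\frac{\ell_t}{1+w_t}.
\end{equation}
Choose $\vartheta_t\in(0,\pi/2]$ with $\cot\vartheta_t=w_t$. Define isometries from $\K^n$ to $\K^{2n}$ by
\[
Q=\begin{pmatrix}I\\0\end{pmatrix},\qquad Q'=\begin{pmatrix}R\\(I-R^*R)^{1/2}\end{pmatrix},
\]
so that $Q^*Q'=R$. With an independent $M\times2n$ Gaussian matrix $\Gamma_1$, put
\[
Y=\Gamma O\cos\Theta+\Gamma_1Q\sin\Theta,\qquad Y'=\Gamma O'\cos\Theta+\Gamma_1Q'\sin\Theta .
\]
Step 1 applies to the pairs $(\Gamma O,Y)$ and $(\Gamma O',Y')$. Both $Y$ and $Y'$ are Gaussian matrices, and their joint law is determined by the cross covariance
\[
\cos\Theta\,O^*O'\cos\Theta+\sin\Theta\,R\,\sin\Theta=\cos^2\Theta .
\]
Thus $(Y,Y')$ is also distributed as a pair in Step 1, with angles given by $\cos\vartheta_t'=\cos^2\vartheta_t$. Since $\vartheta_t'\le2\vartheta_t\lesssim(1+w_t)^{-1}$, we obtain \eqref{eq:increment}.

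\emph{Step 3.} Fix an integer $\nu\ge0$. Put $w_t=2^{\nu-t}$ and $\delta_t=8^{t-\nu}$ for $t<\nu$, and $w_t=0$ for $t\ge\nu$. Suppose that
\begin{equation}\label{eq:cell}
\|(O-O')P_t\|_\infty\le\delta_t\qquad\text{for all }t<\nu .
\end{equation}
Because $I-O^*O'=O^*(O-O')=(O'-O)^*O'$, we have for $t,t'<\nu$
\[
\|P_t(I-O^*O')P_{t'}\|_\infty\le\min\{\delta_t,\delta_{t'}\}\le\sqrt{\delta_t\delta_{t'}} .
\]
Hence $\|W(I-O^*O')W\|_\infty\le\sum_{t<\nu}w_t^2\delta_t\le1$. By Step 2,
\[
\|F(\Gamma O)-F(\Gamma O')\|_{\psi_2}\lesssim\Delta_\nu:=\sum_t\ell_t\min\{1,2^{t-\nu}\}.
\]
The unitary group can be partitioned into at most
\[
\prod_{t<\nu}(5/\delta_t)^{4n2^t}\le\exp(C'n2^\nu)
\]
sets, within each of which \eqref{eq:cell} holds. For $\nu=0$ one set suffices. Choose a point in every set, and let $O_\nu$ be the point chosen in the set containing $O$, with $O_0=I$. Then $O_\nu\to O$. There are at most $\exp(3C'n2^\nu)$ increments $F(\Gamma O_{\nu+1})-F(\Gamma O_\nu)$, each of subgaussian norm $\lesssim\Delta_\nu$. Therefore
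\[
\E\sup_O|F(\Gamma O)-F(\Gamma)|\lesssim\sum_{\nu\ge0}\sqrt{n2^\nu}\,\Delta_\nu\lesssim\sqrt n\,\Lambda .
\]
Both $F$ and the supremum in the statement are $\Lambda$-Lipschitz functions of $\Gamma$. So $\E|F(\Gamma)-\E F(\Gamma)|\le\Lambda$, and \eqref{eq:concentration} finishes the proof.
\end{proof}

\subsection{An embedding criterion}

Let $X$ be a normed space over $\K$, and let $T_1,\dots,T_J$ be linear maps from the $m\times m$ matrices into $X$. Define $\Phi$ by \eqref{eq:Phi}, with independent $m\times n$ Gaussian matrices $U_j,V_j$. Then
\[
\tn x=\E\|\Phi(x)\|
\]
is a unitarily invariant seminorm. We assume that it is a norm. For $J$-tuples $g=(g_j)$ and $h=(h_j)$ of $m\times k$ matrices, we write
\[
B(g,h)=\sum_jT_j(g_jh_j^*),\qquad|g|=\Big(\sum_j\|g_j\|_2^2\Big)^{1/2}.
\]
Right multiplication of a tuple is understood termwise, as in $U\xi=(U_j\xi)_j$.

\begin{proposition}\label{prop:criterion}
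For every $0<\varepsilon\le1/2$ there is $\delta=\delta(\varepsilon)>0$ with the following property. Suppose that numbers $L_k$, $k\in\mathcal D$, satisfy:
\begin{enumerate}[(i)]
\item with probability at least $1-\delta$, for all $k\in\mathcal D$, all $n\times k$ contractions $\xi$, and all tuples $g$ of $m\times k$ matrices,
\[
\|B(U\xi,g)\|\le L_k|g|\quad\text{and}\quad\|B(g,V\xi)\|\le L_k|g|;
\]
\item $\sqrt n\sum_{k\in\mathcal D}\sqrt k\,L_k\,s_k(x)\le\delta\,\tn x$ for all $x$.
\end{enumerate}
Then, with positive probability, $\big|\|\Phi(x)\|-\tn x\big|\le4\varepsilon\,\tn x$ for all $x$.
\end{proposition}
\begin{proof}
Let $\mathcal G$ be the event in (i). Fix $\sigma\in\R^n$ with $\tn\sigma=1$. We estimate $\|\Phi(O\sigma O'^*)\|$ uniformly over all unitaries $O,O'$. For this purpose we may assume $\sigma_1\ge\dots\ge\sigma_n\ge0$.

Let $I_t=\{i\le n:2^t\le i<2^{t+1}\}$. For a tuple $g$ of $m\times n$ matrices, let $g^t$ consist of the columns with index in $I_t$, and let $\sigma^t$ be the corresponding diagonal block of $\sigma$. Let $\pi_t$ and $\pi_t'$ be the nearest point projections onto the closed convex sets
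\[
\{g:\|B(g,h)\|\le L_{2^t}|h|\text{ for all }h\},\qquad
\{h:\|B(g,h)\|\le L_{2^t}|g|\text{ for all }g\}
\]
of tuples of $m\times|I_t|$ matrices. Define
\[
F(g,h)=\Big\|\sum_tB\big(\pi_t(g^t)\sigma^t,\pi_t'(h^t)\big)\Big\| .
\]
On $\mathcal G$ the projections fix $(UO)^t$ and $(VO')^t$; in the last block, append zero columns before applying (i). Thus, on $\mathcal G$,
\[
F(UO,VO')=\|\Phi(O\sigma O'^*)\|\qquad\text{for all }O,O' .
\]
The projections are $1$-Lipschitz, and $B(g\sigma^t,h)=B(g,h\sigma^t)$. Hence
\[
|F(g,h)-F(\tilde g,\tilde h)|\le\sum_t\sigma_{2^t}L_{2^t}\big(|g^t-\tilde g^t|+|h^t-\tilde h^t|\big).
\]
Regard $(U,V)$ as one $mJ\times2n$ Gaussian matrix. We apply Lemma~\ref{lem:uniform} with the blocks $I_t\cup(n+I_t)$ and the unitaries $O\oplus O'$. By (ii) we may take $\Lambda\le\sqrt2\,\delta/\sqrt n$. With $u=\sqrt{2n\log(12/\varepsilon)}$ we get
\[
\sup_{O,O'}|F(UO,VO')-\E F(U,V)|\lesssim\delta\sqrt{\log(12/\varepsilon)}
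\]
outside a set of probability $(\varepsilon/12)^n$.

Next we compare the means. The equivalence of Gaussian moments, applied in $U$ and then in $V$, gives $\E\|\Phi(\sigma)\|^2\lesssim1$. The variance of $F(U,V)$ is at most $\Lambda^2$. Since $F(U,V)=\|\Phi(\sigma)\|$ on $\mathcal G$, the Cauchy--Schwarz inequality shows, for $\delta\le1/4$, that
\[
|\E F(U,V)-1|\le\sqrt\delta\,(\E F(U,V)+C).
\]
Consequently $|\E F(U,V)-1|\lesssim\sqrt\delta$.

Now let $\sigma$ run through an $\varepsilon$-net of the unit sphere of $(\R^n,\tn\cdot)$ with at most $(3/\varepsilon)^n$ points. If $\delta$ is small enough, then with probability at least $3/4-\delta$ we have $|\|\Phi(O\sigma O'^*)\|-1|\le\varepsilon$ for all $O,O'$ and all $\sigma$ in the net. For fixed $O,O'$, the function $\sigma\mapsto\|\Phi(O\sigma O'^*)\|$ is a seminorm on $\R^n$. So the estimate extends to the whole sphere, with $4\varepsilon$ in place of $\varepsilon$. The singular value decomposition completes the proof.
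\end{proof}

\subsection*{Conclusion of the proof of Theorem~\ref{thm:main}}

We check the criterion for the map \eqref{eq:mainmap}, with $\varepsilon=1/8$. For each $A$, stack the matrices $P_AU_{A,j}$, $j\le J_A$, on top of each other, and do the same with the $V_{A,j}$. We bound the operator norms of the two stacks by \eqref{eq:concentration}, recalling that $J_A|A|\ge m\ge n$. Outside a set of probability $2e^{-m}$, all $k$ and all $n\times k$ contractions $\xi$ then satisfy
\begin{equation}\label{eq:stack}
\sum_j\|P_AU_{A,j}\xi\|_2^2\lesssim J_A|A|k,\qquad\sum_j\|V_{A,j}\xi\|_2^2\lesssim J_Amk .
\end{equation}

We need one more estimate. Fix $A$ and $k\in\mathcal D$. For contractions $R:\K^m\to\K^A$ and $\xi:\K^k\to\K^n$, the quantity $(\sum_j\|RV_{A,j}\xi\|_2^2)^{1/2}$ is a $1$-Lipschitz function of $V$ with mean at most $\sqrt{J_A|A|k}$. It is a seminorm in each of $R$ and $\xi$. Its supremum is therefore at most twice its maximum over a pair of $1/4$-nets, and there are at most $9^{2m|A|+2nk}$ pairs. As $nk\le J_A|A|k$, inequality \eqref{eq:concentration} gives
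\[
\sup_{R,\xi}\sum_j\|RV_{A,j}\xi\|_2^2\lesssim J_A|A|k+m|A|
\]
outside a set of probability $e^{-m}$. Combining this with \eqref{eq:stack} and \eqref{eq:JA}, we get
\begin{equation}\label{eq:KyFan}
\frac1{|A|}\sup_{R,\xi}\sum_j\|RV_{A,j}\xi\|_2^2\lesssim J_Ak+m\min\{1,k/n_A\}.
\end{equation}
There are at most $2n$ sets $A$. So all these estimates hold together with probability at least $1-6n^2e^{-m}$.

By (b) and \eqref{eq:JA}, we have $\sum_A\alpha_A^2J_A\lesssim m/n$. Using $\|yz^*\|_1\le\|y\|_2\|z\|_2$, the Cauchy--Schwarz inequality and \eqref{eq:stack}, we obtain
\[
\|B(U\xi,g)\|_1\lesssim m^{-3/2}\Big(\sum_A\alpha_A^2J_Ak\Big)^{1/2}|g|\lesssim\frac1m\sqrt{\frac kn}\,|g| .
\]
In the other variable, trace duality gives
\[
\Big\|\sum_jP_Ag_{A,j}(V_{A,j}\xi)^*\Big\|_1\le\Big(\sum_j\|g_{A,j}\|_2^2\Big)^{1/2}\sup_R\Big(\sum_j\|RV_{A,j}\xi\|_2^2\Big)^{1/2}.
\]
We insert \eqref{eq:KyFan} and sum over $A$. This shows that both inequalities in (i) hold with
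\[
L_k=\frac Cm\Big(\sqrt{\frac kn}+\sum_A\alpha_A\min\{1,k/n_A\}^{1/2}\Big).
\]
It remains to verify (ii). By \eqref{eq:elementary} and \eqref{eq:rho}, followed by \eqref{eq:l1} and (c),
\begin{align*}
\sqrt n\sum_{k\in\mathcal D}\sqrt k\,L_k\,s_k(x)
&\lesssim\frac{\|x\|_1}m+\frac{\sqrt n}m\sum_A\alpha_A\sqrt{n_A}\,(t(A)+1)\,\rho_{t(A)}(x)\\
&\lesssim\frac nm\Big(1+\sum_t8^t\,32^{-t}\,(t+1)\,2^t\Big)\|x\|_0\lesssim\frac nm\|x\|_0 .
\end{align*}
In view of \eqref{eq:mean}, both conditions hold once $m$ is a sufficiently large absolute multiple of $n$. Some realization of $\Phi$ then satisfies $\|\Phi(x)\|_1\simeq\|x\|_0$ for all $x$. This proves Theorem~\ref{thm:main}. \qed

\section{An application to Schatten classes}\label{sec:schatten}

As in Pisier's treatment \cite{P1} of the commutative theorem, we use the deterministic weights $a_j=j^{-1/q}$ in place of stable random variables. In this section, constants may depend on $p$ and $q$.

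\subsection*{Proof of Theorem~\ref{thm:schatten}}

Let $m\ge n$, $X=S_p^m$, and $\Phi(x)=\sum_{j\le J}a_jU_jxV_j^*$. With independent Gaussian vectors $g_l,h_l$ in $\K^m$, define
\[
\varphi(c)=\E\Big\|\sum_lc_lg_lh_l^*\Big\|_p .
\]
This is a symmetric norm on finite sequences. It satisfies $\varphi(c)\le m^{3/2}\|c\|_2$, so it extends continuously to $\ell_2$. Note that $a\in\ell_2$ because $q<2$, and that
\[
\tn x=\varphi\big((s_i(x)a_j)_{i\le n,\,j\le J}\big).
\]

Let $\|x\|_q=1$, and let $(c_l)$ be the decreasing rearrangement of $(s_i(x)a_j)_{i\le n,\,j\ge1}$. The number of terms that are at least $t$ equals
\[
\sum_{i=1}^n\lfloor s_i(x)^qt^{-q}\rfloor\in[t^{-q}-n,\,t^{-q}].
\]
Hence $a_{l+n}\le c_l\le a_l$ for all $l$, and so
\[
\varphi(a)-\varphi(a_1,\dots,a_n)\le\varphi(c)\le\varphi(a).
\]
The bound on the operator norm of Gaussian matrices gives
\[
\varphi(a_1,\dots,a_n)\lesssim m\,\|(a_1,\dots,a_n)\|_p\lesssim m\,n^{1/p-1/q}.
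\]
On the other hand, let $G,H$ be independent $m\times m$ Gaussian matrices. Two applications of Lemma~\ref{lem:multiplier} give $\E\|GH^*\|_1\gtrsim m^2$. Therefore
\[
\varphi(a)\ge a_m\,\E\|GH^*\|_p\gtrsim m^{1+1/p-1/q}.
\]
Choosing $J$ large enough, we conclude that for all $x$
\begin{equation}\label{eq:schattenmean}
\Big(1-C\Big(\frac nm\Big)^{1/p-1/q}\Big)\varphi(a)\|x\|_q\le\tn x\le\varphi(a)\|x\|_q .
\end{equation}

Let $\delta=\delta(\varepsilon)$ be as in Proposition~\ref{prop:criterion}. For an $n\times k$ contraction $\xi$ and a tuple $g$ of $m\times k$ matrices,
\[
\|B(U\xi,g)\|_p\le\sum_ja_j\|U_j\|_\infty\|g_j\|_p\le k^{1/p-1/2}\Big(\sum_ja_j^2\|U_j\|_\infty^2\Big)^{1/2}|g| ,
\]
and the same holds with $V$. By Markov's inequality, condition (i) is satisfied with $L_k=Ck^{1/p-1/2}\sqrt{m/\delta}$. Since $s_k(x)\le k^{-1/q}\|x\|_q$ and $p<q$,
\[
\sqrt n\sum_{k\in\mathcal D}\sqrt k\,L_k\,s_k(x)\lesssim\sqrt{\frac{nm}\delta}\,n^{1/p-1/q}\|x\|_q
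\lesssim\frac1{\sqrt\delta}\Big(\frac nm\Big)^{1/2+1/p-1/q}\varphi(a)\|x\|_q .
\]
Take $m/n$ large in terms of $p$, $q$ and $\varepsilon$. Then the first factor in \eqref{eq:schattenmean} exceeds $1-\varepsilon$, and (ii) holds. Proposition~\ref{prop:criterion} gives an embedding with distortion $1+O(\varepsilon)$. \qed

\section{An application to symmetric subspaces of the trace class}\label{sec:diagonal}

To prove Theorem~\ref{thm:diagonal} we need \eqref{eq:KS} with matrix coefficients. For a finite family $b=(b_l)$ of $d\times d$ matrices and $N>0$, let
\[
[b]_N=\inf\Big\{\frac1N\sum_l\|b_l'\|_1+\tr\Big(\frac1N\sum_lb_l''^*b_l''\Big)^{1/2}+\tr\Big(\frac1N\sum_lb_l'''b_l'''^*\Big)^{1/2}\Big\},
\]
where the infimum runs over all decompositions $b=b'+b''+b'''$. This norm comes from the noncommutative Rosenthal inequalities of Junge and Xu \cite{JX} and, for $L_1$, of Junge \cite{J2}. In the spirit of \cite{LPP1}, the version below only assumes bounds on pair correlations. Its proof adapts the truncation method of Haagerup and Musat \cite{HM}.

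\begin{proposition}\label{prop:ncKS}
Let $w_l$ be finitely many random $m\times m$ partial isometries, and put $p_l=w_l^*w_l$, $q_l=w_lw_l^*$ and $\tau=m^{-1}\E\tr$. Assume that for all $l\ne k$ and all real $z_l$,
\[
\tau(p_l)=\frac1N,\qquad\tau(p_lp_k)\le\frac2{N^2},\qquad
\tau\Big(\Big(\sum_lz_lp_l\Big)^2\Big)\le\Big(\frac1N\sum_lz_l\Big)^2+\frac2N\sum_lz_l^2,
\]
and that the same holds for the $q_l$. If the $\varepsilon_l$ are independent random signs, independent of the $w_l$, then
\[
\frac1{12}[b]_N\le\frac1m\E\Big\|\sum_l\varepsilon_lw_l\otimes b_l\Big\|_1\le[b]_N .
\]
\end{proposition}
\begin{proof}
Let $\mathcal E=\tau\otimes\mathrm{id}$, where the expectation includes the signs. For the upper bound, apply the triangle inequality to $b'$. Then apply $\mathcal E(|Y|)\le\mathcal E(Y^*Y)^{1/2}$ to the sum formed with $b''$ and to the adjoint of the sum formed with $b'''$. This uses only $\tau(|w_l|)\le1/N$ and $\tau(w_l^*w_l)\le1/N$.

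With respect to the pairing $\langle y,b\rangle=\frac1N\sum_l\tr(y_l^*b_l)$, the dual norm of $[\,\cdot\,]_N$ is
\[
[y]^*=\max\Big\{\max_l\|y_l\|_\infty,\ \Big\|\frac1N\sum_ly_l^*y_l\Big\|_\infty^{1/2},\ \Big\|\frac1N\sum_ly_ly_l^*\Big\|_\infty^{1/2}\Big\}.
\]
Choose $y$ with $[y]^*\le1$ and $\langle y,b\rangle=[b]_N$, and put $Y=\sum_l\varepsilon_lw_l\otimes y_l$. We write $w_l$ also for $w_l\otimes I$. For a random matrix $Z$, define $\widehat Z_l=N\mathcal E(\varepsilon_lw_l^*Z)$. Then $\widehat Y=y$, and
\begin{equation}\label{eq:duality}
|\langle\widehat Z,b\rangle|\le\operatorname*{ess\,sup}\|Z\|_\infty\cdot\frac1m\E\Big\|\sum_l\varepsilon_lw_l\otimes b_l\Big\|_1 .
\end{equation}

Let $Z_{lk}=w_l^*w_k\otimes y_l^*y_k$. Averaging over the signs gives
\begin{align*}
\mathcal E\big((Y^*Y)^2\big)
&=\sum_{l,k}\tau(p_lp_k)\,y_l^*y_ly_k^*y_k+\sum_{l<k}\mathcal E\big((Z_{lk}+Z_{lk}^*)^2\big)\\
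&\le3I+2\sum_{l\ne k}\tau(q_lq_k)\,y_k^*y_ly_l^*y_k\le7I .
\end{align*}
Here we used that an inequality between real quadratic forms remains valid when Hermitian matrices are substituted for the $z_l$. In the same way, $\mathcal E((YY^*)^2)\le7I$.

Write $Y=v|Y|$ and $Z=v(|Y|-6)_+$, so that $\|Y-Z\|_\infty\le6$. By Bessel's inequality,
\[
\frac1N\sum_l\widehat Z_l^*\widehat Z_l\le\mathcal E(Z^*Z)\le\frac1{36}\mathcal E\big((Y^*Y)^2\big)\le\frac14I,
\]
and likewise for $\frac1N\sum_l\widehat Z_l\widehat Z_l^*$. Since $(t-6)_+\le t^2/6$, we can write $Z=YRY$ with $\|R\|_\infty\le1/6$. As $\tau$ is tracial, $\widehat Z_l=N\mathcal E(\varepsilon_lw_l^*Y\,R\,Yp_l)$. Now
\[
\mathcal E(w_l^*YY^*w_l)=\sum_k\tau(q_lq_k)\,y_ky_k^*\le\frac3NI,
\]
and similarly $\mathcal E(p_lY^*Yp_l)\le\frac3NI$. The Cauchy--Schwarz inequality for $\mathcal E$ gives $\|\widehat Z_l\|_\infty\le1/2$. Altogether $[\widehat Z]^*\le1/2$, and therefore $|\langle y-\widehat Z,b\rangle|\ge\frac12[b]_N$. It remains to apply \eqref{eq:duality} to $Y-Z$.
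\end{proof}

\subsection*{Proof of Theorem~\ref{thm:diagonal}}

We may assume $n\ge2$. Let $f_1,\dots,f_n\in S_1^d$ be the images of the unit vectors. With a uniformly distributed permutation $\pi$, put
\[
\|x\|_0=\E\Big\|\sum_i\varepsilon_ix_if_{\pi(i)}\Big\|_1 .
\]
Then $\|x\|_E\le\|x\|_0\le D\|x\|_E$. The indicators $w_{ij}$ of the events $\{\pi(i)=j\}$ satisfy the assumptions of Proposition~\ref{prop:ncKS} with $m=1$ and $N=n$. The quadratic condition follows from Hoeffding's bound
\[
\operatorname{Var}\sum_iz_{i\pi(i)}\le\frac1{n-1}\sum_{i,j}z_{ij}^2
\]
(see \cite{H}). Thus $\|x\|_0\simeq[(x_if_j)_{i,j}]_n$.

Let $m$ be a multiple of $n$, and let $b_1,\dots,b_m$ list each $f_j$ exactly $m/n$ times. Averaging a decomposition over the repetitions shows that $[(x_ib_j)_{i,j}]_m=[(x_if_j)_{i,j}]_n$. Define
\[
\Phi(x)=m^{-2}\sum_{j=1}^m(U_jxV_j^*)\otimes b_j\in S_1^{md}.
\]
For diagonal $x$ we have $\Phi(x)=m^{-2}\sum_{i,j}g_{ij}h_{ij}^*\otimes x_ib_j$, with independent Gaussian vectors $g_{ij},h_{ij}$ in $\K^m$. The independent, symmetrically distributed partial isometries
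\[
w_{ij}=\frac{g_{ij}h_{ij}^*}{|g_{ij}|\,|h_{ij}|}
\]
satisfy the assumptions of Proposition~\ref{prop:ncKS} with $N=m$. The lengths $|g_{ij}|,|h_{ij}|$ are independent of them and have mean $\gtrsim\sqrt m$. So Jensen's inequality gives $\tn x\gtrsim[(x_ib_j)]_m$. The proof of the upper bound in Proposition~\ref{prop:ncKS} applies directly to $g_{ij}h_{ij}^*/m$. Hence $\tn x\simeq\|x\|_0$.

Finally we check Proposition~\ref{prop:criterion} with $\varepsilon=1/8$. For an $n\times k$ contraction $\xi$,
\[
\|B(U\xi,g)\|_1\le m^{-2}\sqrt k\Big(\sum_{j=1}^m\|b_j\|_1^2\|U_j\|_\infty^2\Big)^{1/2}|g| ,
\]
and the same holds with $V$. Since $S_1$ has cotype $2$ \cite{TJ}, we have
\[
\sum_{j=1}^m\|b_j\|_1^2\lesssim\frac mn\|(1,\dots,1)\|_0^2 .
\]
By Markov's inequality, condition (i) holds with $L_k=Cm^{-1}\sqrt{k/n}\,\|(1,\dots,1)\|_0$. By \eqref{eq:elementary},
\[
\sqrt n\sum_{k\in\mathcal D}\sqrt k\,L_k\,s_k(x)\lesssim\frac1m\|(1,\dots,1)\|_0\,\|x\|_1\le\frac nm\|x\|_0 .
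\]
So (ii) holds when $m/n$ is a sufficiently large absolute constant, and some realization of $\Phi$ is the required embedding. \qed

\end{document}
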